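# Newton's method and the spectrum of the degree of logarithmic convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative of the Newton map of an operator $F$ is its degree of logarithmic convexity $L_F$. We ask which bounds on the eigenvalues of $L_F$ force convergence. Let $F$ be the gradient of a $C^3$ function on $\mathbb R^d$ with positive definite Hessian. If the spectral radius of $L_F$ is everywhere at most $\frac12+2^{-d-6}$, then Newton's method converges from every starting point. The best constant is $\frac12+(1+o(1))2^{-d-2}$ as $d\to\infty$. An asymptotically sharp result is also given for unsymmetric spectral intervals. For operators that are not gradients, the method can cycle even if $L_F$ is nilpotent everywhere.

*Keywords:* Newton's method; Degree of logarithmic convexity; Global convergence; Majorizing sequences; Markus–Yamabe problem

*AMS classification:* 65H10, 49M15

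## 1. Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be of class $C^2$, with $F'(x)$ invertible at every point. Newton's method for $F(x)=0$ is
$$x_{n+1}=G(x_n),\qquad G(x)=x-F'(x)^{-1}F(x).\tag{1.1}$$
The derivative of $G$ is the degree of logarithmic convexity [7],
$$L_F(x)=F'(x)^{-1}F''(x)F'(x)^{-1}F(x).$$

Gutiérrez [6] obtained a convergence theorem under a center Lipschitz condition on $F''$ by estimating the norm of $L_F$. Later extensions, such as [5], also rest on norm estimates. On the line, $\sup|L_F|<1$ gives convergence from every point. In several variables the norm of $L_F$ depends on the coordinates, whereas its eigenvalues and the iteration do not. We therefore ask *which bounds on the eigenvalues of $L_F$ alone guarantee convergence.*

For an arbitrary map in place of $G$, this is the discrete Markus–Yamabe problem, which has a negative answer [3, 4]. Example 3.1 shows that no bound works for general Newton maps either. So we assume that
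$$F=\nabla f,\qquad f\in C^3(\mathbb R^d),\qquad f''(x)\text{ is positive definite for all }x.\tag{1.2}$$
The eigenvalues of $L_F$ are then real. For $\varepsilon>0$ and $0<\lambda<1$, let $\mathcal C_d(\varepsilon,\lambda)$ be the class of operators (1.2) for which they lie in $[-\varepsilon,\lambda]$ at every point. We call the class *convergent* if, for each $F$ in it and each $x_0$, the sequence (1.1) converges to a zero of $F$.

The closest result we know is due to Léger and Aubin-Frankowski [8, Theorem 4.12]. In our notation, they prove global rates when the eigenvalues lie in $[0,1]$. Negative eigenvalues are excluded there.

Once negative eigenvalues are allowed, the answer depends on the length of the interval and on the dimension. We show that the class contains an operator with a Newton cycle whenever
$$\varepsilon+\lambda>1+\varepsilon\lambda^d.$$
Our main theorem says that this is asymptotically the exact boundary. For fixed $\lambda$, fixed $\theta\in(0,1)$ and large $d$, the class is convergent whenever
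$$\varepsilon+\lambda\le1+\theta\varepsilon\lambda^d.$$
We also give an explicit sufficient condition in every dimension.

The use of $f\circ F^{-1}$ as a convex function comes from [8]. The comparison of Bregman distances is the technique of relative smoothness [2, 9]. The dimension enters through a determinant inequality, in the spirit of the rank bounds for perturbed identity matrices [1].

## 2. Main results

Under (1.2), $F$ is a diffeomorphism onto an open set. For $y=F(x)$, put
$$\phi(y)=\langle x,y\rangle-f(x),\qquad \chi(y)=2\phi(y)-\langle y,\nabla\phi(y)\rangle .$$
Then $\nabla\phi(y)=x$ and $\nabla\chi(y)=x-\phi''(y)y=G(x)$. Differentiating again gives $\chi''(y)=-\phi'''(y)y=L_F(x)\phi''(y)$. Hence $F\in\mathcal C_d(\varepsilon,\lambda)$ if and only if
$$-\varepsilon\phi''(y)\le\chi''(y)=-\phi'''(y)y\le\lambda\phi''(y)\tag{2.1}$$
everywhere, in the sense of quadratic forms.

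**Lemma 2.1.** *Each $F\in\mathcal C_d(\varepsilon,\lambda)$ maps $\mathbb R^d$ onto itself, so it has exactly one zero. For $t>0$,*
$$\min(t^{-\lambda},t^{\varepsilon})\,\phi''(y)\le\phi''(ty)\le\max(t^{-\lambda},t^{\varepsilon})\,\phi''(y).\tag{2.2}$$

**Proof.** Take $y\ne0$ in the range of $F$. Let $(t_-,t_+)\subset(0,\infty)$ be the maximal interval about $1$ on which $ty$ stays in the range. Integrating (2.1) gives (2.2) there.

Since $\lambda<1$, the curve $\nabla\phi(ty)$ has finite length over bounded subintervals. At a finite endpoint $t_\pm$ it therefore has a limit, which $F$ maps to $t_\pm y$. Thus $t_-=0$, $t_+=\infty$, and the range is an open cone containing $0$. □

We normalize so that $F(0)=0$ and $f(0)=0$. Then $\phi$, $\chi$ and their gradients vanish at $0$, and $x_n\to0$ if and only if $f(x_n)\to0$. Write
$$\sigma=\varepsilon+\lambda,\qquad \eta=\sigma-1,\qquad \mu=\frac1{1-\lambda},$$
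$$D_H(y,z)=H(y)-H(z)-\langle\nabla H(z),y-z\rangle .$$
By (2.1), the functions
$$A=\lambda\phi-\chi,\qquad B=\varepsilon\phi+\chi$$
are convex, and $A+B=\sigma\phi$. The function $g=\phi-\chi$ satisfies $g(y)=f(\nabla\phi(y))=D_\phi(0,y)$.

For a Newton sequence, put $y_j=F(x_j)$ and $f_j=f(x_j)$. We may assume that all $f_j>0$. We first construct a sequence $\{W_j\}$ that majorizes $\{f_j\}$.

**Lemma 2.2.** *Let $F\in\mathcal C_d(\varepsilon,\lambda_0)$ with $\lambda_0<\lambda<1$. There are numbers $W_j\ge f_j$ such that the functions*
$$T_j(y)=W_j+\mu g(y)-D_\phi(y,y_j)$$
*are nonnegative and satisfy*
$$T_{j+1}(y)=\lambda T_j(y)+D_A(y,y_j).\tag{2.3}$$
*Put*
$$s_i=W_{i+1}+\mu f_{i+1},\qquad c_i=\frac{\lambda T_i(y_{i+1})}{s_i},\qquad P_{ij}=D_A(y_{i+1},y_j)\ge0 .$$
*Then*
$$P_{ii}=(1-c_i)s_i,\qquad \sum_{j<i}\lambda^{i-j}P_{ij}\le c_is_i,\tag{2.4}$$
$$\sigma(W_i-W_{i+1})=\Big(\frac\varepsilon\lambda c_i-\eta\Big)s_i+D_B(y_{i+1},y_i).\tag{2.5}$$

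**Proof.** We have $\mu g-\phi=\mu A$ and $D_\phi(y,y_j)=\phi(y)+f_j-\langle x_j,y\rangle$. Therefore
$$T_j(y)=W_j-f_j+\mu A(y)+\langle x_j,y\rangle .$$
The convex function $\lambda_0\phi-\chi$ is nonnegative, so $\mu A\ge\beta\phi$ with $\beta=\mu(\lambda-\lambda_0)$. By Fenchel's inequality, $T_0\ge0$ if we take $W_0=f_0+\beta f(-x_0/\beta)$.

Since $\nabla A(y_j)=\lambda x_j-x_{j+1}$, the two sides of (2.3) differ by a constant. We choose $W_{j+1}$ to make it zero. Then every $T_j$ is nonnegative, and $T_j(0)\ge0$ reads $W_j\ge f_j$.

Formula (2.4) follows from (2.3) and $T_{i+1}(y_{i+1})=s_i$. Finally,
$$D_B(y_{i+1},y_i)=\sigma D_\phi(y_{i+1},y_i)-P_{ii}
=\sigma\Big(s_i+W_i-W_{i+1}-\frac{c_is_i}\lambda\Big)-(1-c_i)s_i,$$
which is (2.5). □

**Note.** If $\eta<0$, then (2.5) gives $f(x_n)\le\sigma^nW_0$ at once. If $\eta\ge0$, we must show that the $c_i$ cannot be too small on average. The reason will be that $P$ has low rank. Indeed,
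$$P_{ij}=A(y_{i+1})+a_j-\langle\nabla A(y_j),y_{i+1}\rangle,\qquad a_j=D_A(0,y_j),\tag{2.6}$$
so its rank is at most $d+2$.

**Lemma 2.3.** *Let $M=(M_{ij})_{0\le i,j<N}$ have rank at most $r$, let $0<t<1$, and put*
$$R_i=\sum_{j<i}t^{i-j}|M_{ij}|+\sum_{j\ge i}t^{N+i-j}|M_{ij}| .$$
*Then, for every set $I$ of indices,*
$$\prod_{i\in I}R_i\ge t^{Nr}\prod_{i\in I}|M_{ii}| .$$

**Proof.** We may assume that $I\neq\emptyset$ and that $M_{ii}\ne0$ on $I$. Write the principal submatrix on $I$ as $L+U$, with $L$ strictly lower triangular and $U$ upper triangular.

The polynomial $\Delta(w)=\det(L+wU)$ has degree $|I|$ and leading coefficient $\prod_IM_{ii}$. Since $L+U$ has rank at most $r$, at most $r$ of its zeros $w_l$, counted with multiplicity, differ from $1$. Jensen's formula gives
$$\max_{|w|=t^N}|\Delta(w)|\ge\prod_I|M_{ii}|\prod_l\max(t^N,|w_l|)\ge t^{Nr}\prod_I|M_{ii}| .$$
Now multiply the $(i,j)$ entry of $L+wU$ by $t^{i-j}$. The determinant is unchanged, and its modulus is at most the product of the absolute row sums. For $|w|=t^N$ these sums are at most $R_i$. □

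Suppose that $0\le\mu\eta<1$, and put $q=\sigma/(1-\mu\eta)\ge1$. From (2.5) and $W_{i+1}\le s_i\le(1+\mu)W_{i+1}$ we obtain
$$\Big(1-\mu\eta+\frac\varepsilon\lambda c_i\Big)W_{i+1}\le\sigma W_i,\qquad\text{and so}\qquad W_{i+1}\le qW_i.\tag{2.7}$$
Moreover,
$$P_{ij}\le T_{j+1}(y_{i+1})\le W_{j+1}+\mu f_{i+1}\le q^{j-i}s_i,\tag{2.8}$$
where the first two inequalities hold for all $i,j$, and the last for $j\ge i$.

**Theorem 2.4.** *The class $\mathcal C_d(\varepsilon,\lambda)$ is convergent if $0\le\mu\eta<1$ and*
$$2(1+\mu)q^{d+2}\eta<\varepsilon\lambda^{d+1}.\tag{2.9}$$
*In particular, it is convergent whenever $\varepsilon+\lambda\le1$.*

**Proof.** The hypotheses survive a small increase of $\lambda$, so Lemma 2.2 is available. Apply Lemma 2.3 with
$$M_{ij}=q^{i-j}P_{ij}/s_i,\qquad t=\lambda/q,\qquad I=\{i<N:c_i\le\tfrac12\}.$$
By (2.4) and (2.8), $M_{ii}=1-c_i$ and $R_i\le z_i:=c_i+\mu\lambda^{i+1}$. Since $2z_i>1$ outside $I$, we get
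$$\prod_{i<N}2z_i\ge t^{N(d+2)}.$$

Put $a=1-\mu\eta$ and $b=\varepsilon/\lambda$. As $\sum\lambda^i<\infty$ and $\log(a+be^x)$ is convex, there is a constant $C$, independent of $N$, with
$$C\prod_{i<N}(a+bc_i)\ge\prod_{i<N}(a+bz_i)\ge\big(a+\tfrac12bt^{d+2}\big)^N .$$
Then (2.7) yields
$$f(x_N)\le W_N\le CW_0\Big(\frac{\sigma}{a+\frac12bt^{d+2}}\Big)^N,$$
and (2.9) says that the ratio is less than $1$. For the last assertion, increase $\varepsilon$ until $\eta=0$. □

To reach the sharp constant, we must show that the weights $s_i$ are nearly equal, and we must lower the rank from $d+2$ to $d+1$. Both steps depend on the radial estimate (2.2), through the next lemma.

**Lemma 2.5.** *Let $F\in\mathcal C_d(\varepsilon,\lambda)$ with $\varepsilon\le1$, and let $H$ be $A$ or $B$. For all $y,z$ and $0<h\le\frac12$,*
$$|D_H(0,y)-D_H(0,z)|\le(1+h^{-1})D_H(y,z)+6h\,g(y).$$

**Proof.** Put $m(t)=\langle\phi''(ty)y,y\rangle$. By (2.2), $g(y)=\int_0^1t\,m(t)\,dt\ge m(1)/3$, and $m(t)\le2m(1)$ on $[\frac12,\frac32]$.

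On this interval the nonnegative function $\psi(t)=D_H(ty,z)$ therefore satisfies $\psi''\le\sigma m\le12g(y)$. From $\psi(1\pm h)\ge0$ we get $|\psi'(1)|\le\psi(1)/h+6h\,g(y)$. It remains to observe that
$$\psi'(1)=D_H(y,z)+D_H(0,y)-D_H(0,z).\qquad\square$$

**Theorem 2.6.** *Let $J\subset(0,1)$ be compact and let $0<\theta<1$. There is $d_0$ such that $\mathcal C_d(\varepsilon,\lambda)$ is convergent whenever $d\ge d_0$, $\lambda\in J$ and*
$$\varepsilon+\lambda\le1+\theta\varepsilon\lambda^d .$$

**Proof.** After enlarging $J$ and $\theta$, we may increase $\lambda$ slightly, so that Lemma 2.2 applies. We then increase $\varepsilon$ until $\eta=\theta\varepsilon\lambda^d$. Thus $\varepsilon=(1-\lambda)/(1-\theta\lambda^d)$, which is less than $1$ for large $d$. The symbols $O$ and $o$ refer to $d\to\infty$, and the estimates depend only on $J$ and $\theta$.

Put $N=d^3$. In view of (2.7), it suffices to prove that $W_{n+N}\le(1-\eta)W_n$ for all $n$. Suppose that this fails. Shifting the index and multiplying $f$ by a positive constant, we may assume that
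$$W_0=1,\qquad W_N>1-\eta .$$

*Step 1: the weights are nearly constant.* Since $q=1+O(\eta)$, (2.7) gives $W_j=1+O(N\eta)$ for $0\le j\le N$. So the $s_i$ with $i<N$ are bounded above and bounded away from $0$. By (2.8), $P_{ij}=O(1)$ for $i,j<N$. Summing (2.5), we find
$$\frac\varepsilon\lambda\sum_{i<N}c_is_i+\sum_{i<N}D_B(y_{i+1},y_i)\le\eta\sum_{i<N}s_i+\sigma\eta .\tag{2.10}$$
Hence $c_i$ and $D_B(y_{i+1},y_i)$ are $O(N\eta)$. By (2.4), so are $D_A(y_{j+2},y_j)$ and $D_A(y_{j+3},y_j)$, as long as the indices do not exceed $N$.

Apply Lemma 2.5 to these pairs with $h=\sqrt{N\eta}$. Steps of lengths $2$ and $3$ connect all of $\{0,\dots,N\}$. With $\zeta=N^{3/2}\lambda^{d/2}$, we obtain
$$\alpha_j:=a_j-a_0=O(\zeta),\qquad D_B(0,y_j)-D_B(0,y_0)=O(\zeta)\qquad(0\le j\le N).$$
Adding these gives $f_j-f_0=O(\zeta)$, and so $s_i=(1+o(1))s_0$. Now (2.10) implies
$$\frac1N\sum_{i<N}c_i\le(\theta+o(1))\lambda^{d+1}.\tag{2.11}$$

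*Step 2: the upper triangular part of $P$.* Since $\lambda(2-\lambda)<1$, we can fix $\tau\in(0,1)$ such that $u=\lambda^{1-\tau}$ satisfies $u(2-\lambda)<1$ on $J$.

For fixed $i<N$, let $t_m=T_{i+1+m}(y_{i+1})$. Then $t_0=s_i$, $t_m\le q^ms_i$ and $P_{i,i+m}=t_m-\lambda t_{m-1}$. Therefore
$$\sum_{m\ge1}u^mP_{i,i+m}=(1-\lambda u)\sum_{m\ge0}u^mt_m-t_0\le\frac{(q-\lambda)u}{1-qu}\,s_i .$$
Here $q\to1$, $(1-\lambda)u<1-u$ and $P_{ii}=(1-o(1))s_i$. So there is $\omega<1$, depending only on $J$, such that for large $d$
$$\sum_{l>i}u^{l-i}P_{il}\le\omega P_{ii}.\tag{2.12}$$

*Step 3: lowering the rank.* By (2.6), the $N\times N$ matrix $\tilde P_{ij}=P_{ij}-\alpha_j$ has rank at most $d+1$. The error $\alpha_j$ may be much larger than $\lambda^d$, so we correct it by column operations. Put $k=\lceil(1+\tau)d/2\rceil$. Then
$$\zeta u^{-k}=O(N^{3/2}\lambda^{\tau^2d/2}),\qquad \zeta\lambda^k=O(N^{3/2}\lambda^{d+\tau d/2}).\tag{2.13}$$

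Fix a column $j$, and let $K=\{l<N:j<l\le j+k\}$. Solve the triangular system
$$\sum_{l\in K,\ l\ge i}P_{il}\xi_l=1\qquad(i\in K).$$
By (2.12), the number $X=\max_Ku^{j+k-l}|\xi_l|$ satisfies $X\le O(1)+\omega X$. Hence $\sum_K|\xi_l|=O(u^{-k})$, which also holds if $K$ is empty. By (2.13),
$$\kappa:=\frac{\alpha_j}{1-\sum_K\alpha_l\xi_l}=O(\zeta).$$
Define the $j$th column of a matrix $M$ by
$$M_{ij}=\tilde P_{ij}+\kappa\sum_{l\in K}\tilde P_{il}\xi_l=P_{ij}+\kappa\Big(\sum_{l\in K}P_{il}\xi_l-1\Big).$$
The first expression shows that $M$ has rank at most $d+1$. The second shows that $M_{ij}=P_{ij}+o(1)$ for all $i,j<N$.

For $i>j$, the last bracket equals $\sum_{l\in K,\,l<i}P_{il}\xi_l$, with a further term $-1$ if $i>j+k$. For $j<l<i$, (2.4) gives $\lambda^{i-j}P_{il}\le c_is_i=O(N\eta)$. Using (2.13) again,
$$\lambda^{i-j}|M_{ij}-P_{ij}|=O(\zeta u^{-k}N\eta+\zeta\lambda^k)=o(\lambda^d/N)\qquad(i>j).\tag{2.14}$$

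*Step 4: conclusion.* Apply Lemma 2.3 to $M$, with $t=\lambda$ and $I=\{2d,\dots,N-1\}$. On $I$, the second sum in $R_i$ is $O(\lambda^{2d})$. So (2.4) and (2.14) give
$$R_i/|M_{ii}|\le(1+o(1))c_i+o(\lambda^d).$$
By the inequality of the means and (2.11),
$$\lambda^{(d+1)N/(N-2d)}\le\frac1{N-2d}\sum_{i\in I}\frac{R_i}{|M_{ii}|}\le(\theta+o(1))\lambda^{d+1}.$$
Since $N=d^3$, the left side is $(1-o(1))\lambda^{d+1}$. For large $d$ this contradicts $\theta<1$. □

We now show that $\theta$ cannot be taken larger than $1$, in any dimension.

**Theorem 2.7.** *Let $\varepsilon>0$, $0<\lambda<1$ and $\varepsilon+\lambda>1+\varepsilon\lambda^d$. Then $\mathcal C_d(\varepsilon,\lambda)$ contains a $C^\infty$ operator whose Newton map has a cycle of length $d+1$.*

**Proof.** *The cycle.* The hypothesis means that $\varepsilon(1+\lambda+\dots+\lambda^{d-1})>1$. Choose $\ell\in(0,\lambda)$ for which this still holds with $\ell$ in place of $\lambda$. Define a sequence of period $d+1$ by
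$$\xi_0=0,\qquad \xi_m=-(1+\ell+\dots+\ell^{m-1})\quad(1\le m\le d).$$
Over one period, both $\lambda\xi_m-\xi_{m+1}$ and $\xi_{m+1}+\varepsilon\xi_m$ have a strict maximum at $m=0$, where they equal $1$ and $-1$. Indeed, for $0<m<d$ the first is $1+(\lambda-\ell)\xi_m<1$, and the second is less than $\xi_{m+1}<-1$. For $m=d$ they are $\lambda\xi_d<0$ and $\varepsilon\xi_d<-1$.

Identify $\mathbb R^d$ with the hyperplane of vectors in $\mathbb R^{d+1}$ whose coordinates sum to $0$. Let $y_j$ be the orthogonal projection of the $j$th unit vector, and let $x_j$ be that of $(\xi_{j-i})_i$. The $d+1$ points $x_j$ are distinct.

Call a family $(v_j)$ *admissible* if $\langle v_j,y_i\rangle$ depends only on $j-i$ modulo $d+1$ and has a strict maximum at $i=j$. We have just seen that $(\lambda x_j-x_{j+1})$ and $(x_{j+1}+\varepsilon x_j)$ are admissible.

*Gauges.* For an admissible family, $p=\langle v_j,y_j\rangle$ is positive, because $\sum y_i=0$. Take $p_0<1$ larger than $|y_j|^2$ and than all $\langle v_j,y_i\rangle/p$ with $i\ne j$. Take a smooth convex function $\vartheta$ vanishing on $(-\infty,p_0]$, with $\vartheta(1)=1$. Put
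$$U(y)=\vartheta(|y|^2)+\sum_j\vartheta(\langle v_j,y\rangle/p).$$
Let $\nu$ be the Minkowski functional of the convex body $\{U\le1\}$. It is smooth away from $0$, since $\langle\nabla U(y),y\rangle\ge1$ on the boundary. By construction, $\nu(y_j)=1$ and $p\nabla\nu(y_j)=v_j$.

*The function $\phi$.* For $\beta>0$, define $\Phi$ by
$$\Phi(0)=\Phi'(0)=0,\qquad \Phi''(s)=Cs^\varepsilon(s+\beta)^{-\sigma},$$
with $C$ chosen so that $\Phi'(1)=1$. Then $\lambda_1:=1-\Phi''(1)$ tends to $\lambda$ as $\beta\to0$. For small $\beta,\delta>0$, the families
$$v_j^1=\frac{x_{j+1}+\varepsilon(x_j-\delta y_j)}{\lambda_1+\varepsilon},\qquad v_j^2=\frac{\lambda_1(x_j-\delta y_j)-x_{j+1}}{\lambda_1+\varepsilon}$$
are therefore admissible. With their constants $p_1,p_2$ and gauges $\nu_1,\nu_2$, set
$$S=p_1\Phi(\nu_1)+\frac{p_2}{2+\varepsilon}\nu_2^{2+\varepsilon},\qquad \phi(y)=\frac\delta2|y|^2+w(|y|/r)S(y).$$
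Here $w$ is smooth, $w=0$ on $[0,1]$, $w=1$ on $[2,\infty)$, and $r>0$ is small.

The Hessian of $\Phi(\nu_1)$ at $ty$ is
$$\Phi''(t\nu_1(y))\,\nabla\nu_1(y)\nabla\nu_1(y)^{T}+t^{-1}\Phi'(t\nu_1(y))\,\nu_1''(y).$$
Both matrices are positive semidefinite. The logarithm of each coefficient has derivative in $[-\lambda,\varepsilon]$ with respect to $\log t$. For the second coefficient this follows from $\Phi'(s)/s=\int_0^1\Phi''(sv)\,dv$. So $\Phi(\nu_1)$ satisfies (2.1), and the same argument applies to $\nu_2^{2+\varepsilon}$.

Thus $\phi$ satisfies (2.1) for $|y|\ge2r$. For $|y|\le2r$, both $\phi''-\delta I$ and $\phi'''(y)y$ are $O(r^\varepsilon)$. For small $r$, therefore, (2.1) and $\phi''\ge\frac\delta2I$ hold everywhere. Hence $F=(\nabla\phi)^{-1}$ is a smooth member of $\mathcal C_d(\varepsilon,\lambda)$. Finally,
$$\nabla\phi(y_j)=\delta y_j+v_j^1+v_j^2=x_j,\qquad \nabla\chi(y_j)=\lambda_1v_j^1-\varepsilon v_j^2=x_{j+1},$$
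that is, $G(x_j)=x_{j+1}$. □

Let $\rho_d$ be the supremum of the $\rho\in(0,1)$ for which $\mathcal C_d(\rho,\rho)$ is convergent. It is the critical value of the spectral radius of $L_F$ under (1.2). The contraction principle gives $\rho_1=1$.

**Corollary 2.8.** *For $d\ge2$, let $\bar\rho_d$ be the positive root of $\rho+\rho^2+\dots+\rho^d=1$. Then*
$$\tfrac12+2^{-d-6}\le\rho_d\le\bar\rho_d,$$
*and the class is convergent at the left endpoint. As $d\to\infty$,*
$$\rho_d=\tfrac12+(1+o(1))\,2^{-d-2}.$$

**Proof.** For $\varepsilon=\lambda=\frac12+2^{-d-6}$ we have $\eta=2^{-d-5}$ and $\mu<2.04$. Also
$$q^{-d-2}\ge1-(d+2)(1+\mu)\eta>0.85 .$$
So the left side of (2.9) is less than $8\eta=2^{-d-2}<\varepsilon\lambda^{d+1}$, and Theorem 2.4 applies.

Theorem 2.7 gives $\rho_d\le\bar\rho_d$. From $2\bar\rho_d-1=\bar\rho_d^{\,d+1}$ and $\bar\rho_d\le\bar\rho_2<1$ we get $\bar\rho_d=\frac12+(1+o(1))2^{-d-2}$. For any fixed $\theta\in(0,1)$ and large $d$, Theorem 2.6 applies to $\varepsilon=\lambda=\frac12+\theta2^{-d-2}$. □

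## 3. Illustrative examples and concluding remarks

The first example shows that the gradient assumption cannot be replaced by strong monotonicity.

**Example 3.1.** Let $\psi$ be smooth, with support in the open disc of radius $\frac12$ about $(1,0)$, and equal to $1-s$ for $(s,t)$ near $(1,0)$. A cutoff that varies slowly on a logarithmic scale gives $|\nabla\psi|\le\frac32$. On $\mathbb R^3$, with indices modulo $3$, put
$$F(x)=x-\sum_{j}\psi\big(x^{(j)},x^{(j+2)}\big)e_{j+1}.$$
The three terms have disjoint supports. Locally, therefore, $F(x)=x-u(x)e$, where $e$ is a unit vector and $\partial_eu=0$. It follows that
$$\langle F'(x)h,h\rangle\ge\tfrac14|h|^2,\qquad G(x)=\big(u(x)-\langle x,\nabla u(x)\rangle\big)e .$$
The scalar factor in $G$ is constant in the direction $e$, so $L_F(x)^2=0$ for every $x$. Nevertheless $G$ maps a whole neighbourhood of $e_j$ to $e_{j+1}$. Newton's method fails on an open set of starting points.

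The second example shows that our hypotheses do not make $G$ a contraction in any norm.

**Example 3.2.** Let $a_1,\dots,a_m$ span $\mathbb R^d$, and let $\phi(y)=\sum h_i(\langle a_i,y\rangle)$. Assume that the $h_i$ are smooth and even, with $h_i''>0$ and
$$\gamma_i(s):=-s\,h_i'''(s)/h_i''(s)\in[-\tfrac12,\tfrac12].$$
Then $\phi$ is superlinear and satisfies (2.1) with $\varepsilon=\lambda=\frac12$. By Theorem 2.4, Newton's method for $F=(\nabla\phi)^{-1}$ converges from every point. Here
$$L_F=\Big(\sum\gamma_ih_i''\,a_ia_i^T\Big)\Big(\sum h_i''\,a_ia_i^T\Big)^{-1}.$$

Take $d=2$ and
$$K=\begin{pmatrix}1/2&2\\0&-1/2\end{pmatrix}.$$
Let $a_1,a_2$ be independent eigenvectors of $K$, and $a_3,a_4$ independent eigenvectors of $K^T$. Scale them so that $\langle a_i,v\rangle=1$ for some vector $v$. Given $\delta>0$ and a sufficiently large $R$, we can choose the $h_i$ so that $\gamma_i(1)=\gamma_i(R)$ is the eigenvalue belonging to $a_i$, and
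$$(h_i''(1))_i=(1,1,\delta,\delta),\qquad(h_i''(R))_i=(\delta,\delta,1,1).$$

As $\delta\to0$, the values of $L_F$ at $F^{-1}(v)$ and $F^{-1}(Rv)$ tend to $K$ and $K^T$. The spectral radius of $KK^T$ exceeds $4$. So for small $\delta$ we have $\sup\|L_F\|>2$ in the operator norm of every norm on $\mathbb R^2$. Since $L_F$ has negative eigenvalues, the theorem of [8] does not apply either.

Table 1 lists the bounds of Corollary 2.8 in low dimensions.

**Table 1.** Bounds for the critical spectral radius $\rho_d$

| $d$ | Lower bound | Upper bound |
|---|---|---|
| 2 | 0.5039 | 0.6181 |
| 3 | 0.5019 | 0.5437 |
| 4 | 0.5009 | 0.5188 |
| 5 | 0.5004 | 0.5087 |

Thus $\frac12$ is the largest bound that works in all dimensions, and the first correction to it in dimension $d$ is $2^{-d-2}$. We have not determined $\rho_d$ for any fixed $d\ge2$. It remains open whether $\rho_d=\bar\rho_d$, and in particular whether $\rho_2=(\sqrt5-1)/2$.
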